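# Which Graphs Are Hard to Learn with a Nearest Neighbor Approach?

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-line nearest neighbor algorithm learns an unknown bi-directed graph $G=(V,E)$ by always heading for the closest unexplored edge. It loses a logarithmic factor on some specially built graphs and only a constant factor on some others. We ask what its worst-case complexity is on a *given* graph with $n$ vertices and edge lengths one. Call a vertex a fork if three otherwise disjoint paths of length two start at it. Let $N(r)$ be the largest number of forks with pairwise distances at least $r$. We show that the complexity is $|E|+\sum_{r=1}^{n}N(r)$ on every graph, up to constant factors and an additive $O(n\log\log n)$. The additive term disappears if every vertex is close to a fork. In particular, we determine the complexity up to a constant factor on every graph of minimum degree at least four.

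## 1 Introduction

In this paper, we study the following algorithm, which was analyzed by Koenig and Smirnov [7]. It operates on bi-directed graphs, in which each undirected edge stands for two directed edges that have to be explored separately.

**Definition 1 The On-Line Nearest Neighbor Algorithm (OnNNA)** *Start at $s$. While some edge is unexplored, move along explored edges to a closest such edge and traverse it. Then return to $s$ on a shortest path. Ties may be broken in any way, and $L(s,G)$ denotes the length of the longest tour that can result.*

Koenig and Smirnov showed that $L(s,G)$ exceeds the sum of all edge lengths by a factor of $O(\log n)$. They showed that the factor is constant on stars and on dense graphs with edge lengths one, and that it is $\Omega(\log n/\log\log n)$ on certain trees. This leaves open what distinguishes the hard graphs from the easy ones.

**Definition 2 The Graph-by-Graph Problem** *Given $G$ and $s$, determine the order of magnitude of $L(s,G)$ from the geometry of $G$.*

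Our conventions are as follows. All edges have length one, and we identify $G$ with a simple connected undirected graph on $n\ge4$ vertices. $|E|$ counts directed edges, and the *overhead* of a tour is its length minus $|E|$. We write $d$ for distance, with $d(v,\emptyset)=\infty$. Logarithms have base two. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

Most earlier work concerns the variant that heads for the closest unvisited vertex. Rosenkrantz, Stearns, and Lewis [9] proved that its worst-case ratio is $\Theta(\log n)$. Logarithmic lower bounds are also known for particular families of unweighted graphs [4, 5, 8] and of trees [3]. The closest result for arbitrary graphs is due to Aldous [1]. If $N_0(r)$ balls of radius $r$ are needed to cover a graph of diameter $D$, then the length of the walk lies between
$$\sup_r\, r\,(N_0(r)-1)\qquad\text{and}\qquad 2\int_0^{D/2}N_0(r)\,dr .$$
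These bounds can differ by a factor of order $\log n$. We know of no earlier lower bound that adds up the contributions of all radii on an arbitrary graph.

Three ideas come from elsewhere. Counting long moves by a packing argument appears in [1, 2, 8]. Leaving vertices behind at geometrically growing distances underlies the examples in [5, 8]. That a graph looks like a line at most of the relevant places and scales is in the spirit of Jones [6]. Our main task is to force long moves at all of these places and scales in one tour, on a graph that we cannot design.

## 2 Overview of the Results

**Definition 3 Forks** *A* spider *consists of three paths of length two that share their first vertex and no other. A* fork *is the center of a spider in $G$ (not necessarily induced). $N(r)$ is the largest number of forks with pairwise distances at least $r$, and*
$$\Phi=\sum_{r=1}^{n}N(r).$$

We show that, for every graph and every starting vertex,
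$$c\,\Phi-C\,n\log\log n\;\le\;L(s,G)-|E|\;\le\;C\,(\Phi+n).$$
Thus, the complexity is $\Theta(|E|+\Phi)$ whenever it is $\Omega(n\log\log n)$. It is also $\Theta(|E|+\Phi)$ whenever all vertices are within a bounded distance of a fork. For example, it is $\Theta(ab+b\log b)$ on the $a\times b$ grid with $2\le a\le b$. We do not know whether the term $n\log\log n$ can be replaced by $n$ in general.

We first reduce the lower bound to a one-player game that builds a tour backwards. We then analyze the game, and finally add the upper bound and derive the special cases.

## 3 Reducing OnNNA to a Pebble Game

In this section, we show how to obtain tours with large overhead. The idea is to list the vertices at which OnNNA runs out of unexplored edges in reverse order, and to reserve one edge for each of them.

**Definition 4 The Pebble Game** *The player moves a pebble and maintains a set $S\subseteq V$, initially empty. There are two kinds of moves.*

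- *A* step *moves the pebble to a neighbor $x\notin S$ and adds $x$ to $S$.*
- *A* jump *picks an edge $\{x,u\}$ disjoint from $S$ such that no vertex of $S$ is closer to $x$ than the pebble is. It moves the pebble to $x$ and adds $x$ and $u$ to $S$.*

*The first move is a jump to an arbitrary edge. The* length *of a play is the total distance that the pebble moves afterwards.*

**Theorem 1** *If a play ends at $s$, then $L(s,G)-|E|$ is at least its length.*

**Proof:** Let $v_0=s,v_1,\dots,v_k$ be the positions of the pebble in reverse order. Let $e_j$ be the edge stepped along, or jumped to, in the move to $v_j$. Just before this move, $S$ equals the set $S_j$ of endpoints of $e_{j+1},\dots,e_k$. Hence $v_j\notin S_j$, and $d(v_j,v_{j+1})=d(v_j,S_j)$ for $j<k$.

In phase $j$, OnNNA is at $v_j$. Consider the graph of unexplored edges other than $e_{j+1},\dots,e_k$. Let OnNNA make a Eulerian tour of the component of $v_j$ in this bi-directed graph. The component contains $e_j$. By induction, the only unexplored edges at visited vertices are afterwards among $e_{j+1},\dots,e_k$.

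For $j<k$, a shortest path from $v_j$ to $v_{j+1}$ meets $S_j$ only in its last vertex, so all of its edges are explored. It leads to the unexplored edge $e_{j+1}$, and no unexplored edge is closer. OnNNA may therefore take it, at an overhead of $d(v_j,v_{j+1})$. After phase $k$, all edges are explored. ■

## 4 The Length of the Pebble Game

In this section, we construct a long play. We find line-like parts of $G$ at many scales, equip them with edges to jump to, and then play in all of them recursively.

We first decompose $G$. Let $T_0=\{s\}$. While $T_{j-1}\ne V$, let $P_j$ be a shortest path to $T_{j-1}$ from a vertex farthest from $T_{j-1}$, and let $T_j=T_{j-1}\cup P_j$. We call $P_j$ a *branch*, its end in $T_{j-1}$ its *root*, and its length $\ell_j$. The lengths are non-increasing and add up to $n-1$. Moreover:

- **(B1)** For every $r\ge0$, every vertex is within $r$ of $s$ or of a branch longer than $r$.
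- **(B2)** If $i<j$ and $v\in P_j$, then $d(v,P_i)$ is at least the distance from $v$ to the root of $P_j$.

Let $\Lambda=\sum_j\ell_j\log\log(\ell_j+4)$, so that $n-1\le\Lambda=O(n\log\log n)$.

**Theorem 2** *There is a play of length at least $c\,\Phi-C\Lambda$ that ends at $s$, whenever this quantity is positive.*

### 4.1 Corridors

Let $k_0$ be a sufficiently large absolute constant. A *scale* is an integer $k\ge k_0$. Its parameters are
$$\rho=2^k,\qquad K=2^{\lceil2\log k\rceil},\qquad w=\rho/K^3 .$$
The following notions refer to a fixed scale.

- A branch is *long* if it is longer than $\rho$.
- A vertex of a long branch is a *gate* if, for every branch of length $\ell>w/10$, it is farther than $202\min(\ell,\rho)$ from both ends of that branch.
- A vertex $p$ of a long branch $P$ is *good* if some fork is within $w$ of $p$ and all vertices of $P$ within $1000w$ of $p$ are gates. Otherwise it is *bad*.

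Cut every long branch into *blocks* of $\rho$ consecutive vertices and one shorter remainder. A *corridor* is a block with at most $10^{-6}\rho$ bad vertices.

**Lemma 1** *There is a set of scales whose corridors satisfy $\sum\rho\log K\ge c\,\Phi-C\Lambda$ and in which any two scales $k<k'$ have parameters with $\rho\le w'$.*

**Proof:** Fix a scale with $\rho\le n$, and let $m$ be the number of long branches. Take $N(4\rho)$ forks with pairwise distances at least $4\rho$. A block or remainder is within $\rho$ of at most one of them. By (B1), at least $N(4\rho)-m-1$ blocks are within $\rho$ of a fork.

Only $O(m)$ blocks are within $1000\rho$ of an end of a long branch. Indeed, each branch has $O(1)$ blocks within $3000\rho$ of its own root. By (B2), the other blocks within $1000\rho$ of a given vertex all lie on one branch, so there are $O(1)$ of them. Hence, at least $N(4\rho)-O(m+1)$ blocks are *candidates*: within $\rho$ of a fork and farther than $1000\rho$ from all ends of long branches. The sum of $\rho(m+1)$ over these scales is $O(n)$, so the candidates of all scales have total size at least $\Phi/4-O(n)$.

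A bad vertex of a candidate satisfies one of two conditions:

1. Its distance $x$ from the closest fork obeys $w<x\le2\rho$.
2. It is within $1000w+202\ell$ of an end of a branch of length $\ell$, where $w/10<\ell\le\rho$.

Candidates on different branches are more than $1000\rho$ apart by (B2). At each scale, a branch therefore accounts for $O(\ell)$ vertices under the second condition. A number $x$ lies in $(w/10,2\rho]$ for only $O(\log\log(x+4))$ scales, and in the first condition $x$ is less than twice the length of the candidate's branch. Thus, the candidates of all scales contain $O(\Lambda)$ bad vertices in total. It follows that the corridors have total size at least $\Phi/4-O(\Lambda)$.

Each scale violates the condition $\rho\le w'$ with $O(\log K)$ others. Repeatedly choose the remaining scale whose corridors have the largest total size, and delete the scales that conflict with it. The chosen scales satisfy the lemma. ■

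From now on, we only consider corridors of these scales. For a corridor on a branch $P$, we identify the vertices of $P$ with consecutive integers, from left to right, so that the corridor is $\{1,\dots,\rho\}$. Its *center* is $\rho/2$. For each vertex $v$, fix a closest vertex $f(v)$ of $P$, the same for all corridors on $P$. For gates $g<g'$ of the corridor, let $Z(g,g')$ be the set of vertices $v$ within $10\rho$ of the center with $g\le f(v)\le g'$. Note that $|f(v)-p|\le2d(v,p)$ for all $v$ and all $p\in P$.

**Lemma 2** *Let $g<g'$ be gates of a corridor.*

*(a) If $v$ is within $10\rho$ of the center, then $d(v,g)\le1.1\,|f(v)-g|+w$. In particular, $Z(g,g')$ lies within $2\rho$ of the center.*

*(b) An edge that leaves $Z(g,g')$ has both endpoints within $w$ of $g$, or both within $w$ of $g'$.*

*(c) If exactly one of $v,v'$ is in $Z(g,g')$, then $d(v,v')\ge d(v,p)+d(p,v')-2w$ for some $p\in\{g,g'\}$.*

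**Proof:** We first show that every gate $p$ of $P$ and every $v$ with $d(v,p)\le100\rho$ satisfy
$$d(v,P)\le\max\bigl(w/10,\;d(v,p)/100\bigr).\tag{1}$$
Let $r\le\rho$ be the right-hand side. Since $s\in P_1$, (B1) yields a branch $P'$ longer than $r$ within $r$ of $v$. If $P'\ne P$, then $P'$ has a vertex within $101r$ of $p$. By (B2), the root of $P$ or $P'$ is then within $202r$ of $p$, which is impossible for a gate.

Part (a) follows from (1) and $d(v,g)\le d(v,P)+|f(v)-g|$. For (b), let $\{v,v'\}$ be the edge. One of the two gates, call it $p$, lies between $f(v)$ and $f(v')$, inclusively. Let $x=\max(d(v,p),d(v',p))$ and $h=\max(w/10,x/100)$. By (1), $|f(v)-f(v')|\le2h+1$. Hence $x\le3h+1$, which implies $x\le w$. Part (c) follows by applying (b) to a shortest path. ■

### 4.2 Ladders

A vertex of a corridor is *regular* if at most one percent of the vertices are bad in every interval of the corridor that contains it. Regular vertices are good. The irregular vertices are covered by violating intervals, and a minimal such cover contains each vertex at most twice. Thus, fewer than $\rho/1000$ vertices are irregular.

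A right-pointing *ladder* with regular *base* $q$ and *height* $r$ is selected as follows. For each $i\ge0$ with $t_i:=r(2/3)^i\ge10^4w$, its $i$th *rung* is a uniformly random good vertex of $[q+t_i,\,q+1.05t_i]$. By regularity, there are at least $0.03t_i$ choices. Rung $0$ is the *top* rung. The *bottom* rung is within $2\cdot10^4w$ of $q$. Left-pointing ladders are symmetric.

In each corridor, we select vertices as follows. Here, $\mu$ is a sufficiently large constant power of two, fixed before $k_0$.

1. Select uniformly random regular vertices $\alpha\in[0.1\rho,0.2\rho]$ and $\beta\in[0.8\rho,0.9\rho]$, and let $\Delta=\beta-\alpha$. Give each of them an *end ladder* of height $0.4\Delta$ that points towards the other. Call the bottom rungs $\alpha'$ and $\beta'$, respectively.
2. Perform one round for each $r=\rho/K,\ \rho/(\mu K),\ \rho/(\mu^2K),\dots$ with $r\ge Kw$. Fix $\lfloor\rho/(25r)\rfloor$ disjoint intervals of $10r$ vertices in $[0.3\rho,0.7\rho]$. An interval is *free* if it contains no previously selected vertex and at least half of its central $r$ vertices are regular. In each free interval, select one of these central regular vertices uniformly as a *turning point*, and give it a ladder of height $r$ in each direction.

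All selected vertices (bases and rungs) are good, and they are at least $4000w$ apart.

Every round has at least $\rho/(50r)$ free intervals. Indeed, irregular vertices spoil at most $\rho/(500r)$ intervals. The end ladders spoil $O(\log K)$ intervals, whereas $\rho/r\ge K$. Each of the $O(\rho/(\mu^jr))$ ladders of height $\mu^jr$ spoils $O(j\log\mu)$ intervals, for a total of $O((\log\mu/\mu)\,\rho/r)$ over all $j\ge1$. Define the *value* of a corridor as the sum of the heights $r$ of its turning points. The value is therefore always $\Omega(\rho\log K)$.

We name some parts of a corridor:

- Its *hull* is $Z(\alpha-100w,\beta+100w)$.
- Its *body* is $Z(\alpha,\beta)$.
- Its *core* is $Z(\alpha'+200w,\beta'-200w)$.
- Its *rooms* are the sets $Z(m+200w,m'-200w)$ for consecutive selected vertices $m<m'$ in $[\alpha',\beta']$.

A corridor *survives* unless its center is within $10^6w$ of a selected vertex of some corridor of larger scale, where $w$ belongs to the larger scale.

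**Lemma 3** *The selections can be fixed so that the survivors have total value at least $c\,\Phi-C\Lambda$. If the hulls of two survivors meet, then their scales differ. The smaller hull then lies in $Z(m+300w,m'-300w)$, for consecutive selected vertices $m<m'$ of the larger corridor with $m'-m>10^5w$, and is farther than $10^5w$ from $m$ and $m'$.*

**Proof:** Condition on the earlier rounds. A given vertex becomes a base of height $r$ with probability $O(1/r)$. It can become an $i$th rung only if the base falls into a set of $O(t_i)$ vertices, and it then does so with probability $O(1/t_i)$. This is again $O(1/r)$. The same holds for the end ladders with $r=\Theta(\rho)$. Summing over rungs and rounds, a vertex is selected with probability $O(\log K/(Kw))$.

By (B2), gates of one scale on different branches are more than $202\rho$ apart. Hence only $O(w)$ of them are within $10^6w$ of a given vertex. A corridor thus fails to survive with probability $O(\sum_{k\ge k_0}\log k/k^2)$, which is at most $1/2$. The first claim follows from Lemma 1 by taking expectations.

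Hulls of the same scale are disjoint: they either belong to distant branches or have disjoint ranges of $f$. Now let $w$ belong to the larger of two scales. The smaller hull lies in the ball of radius $2w$ around its center. This ball is connected and has distance at least $(10^6-2)w$ from all selected vertices of the larger corridor. By Lemma 2(b), it lies in the larger hull if it meets it. By Lemma 2(a), its values of $f$ differ from all selected vertices by more than $10^5w$. Another application of Lemma 2(b) places it in one set $Z(m+300w,m'-300w)$. ■

The survivors thus form a forest under inclusion of hulls, and every child lies in a room of its parent. The room between a turning point and one of its bottom rungs contains no child.

We now provide the edges to jump to. For each rung $m$, take a spider whose center is within $w$ of $m$. If $P$ meets the spider, replace the part of $P$ between its first and last vertex on the spider by the path between them in the spider. This path uses at most two legs. In either case, the outer edge of some leg is disjoint from the resulting path, and we call it the *spur* of $m$. The spur and the modification lie within $2w$ of $m$. The path obtained from the modifications at all rungs of a corridor is its *lane*.

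### 4.3 Playing in a Corridor

To *descend* a ladder means to jump from its top spur to the spurs of the following rungs in order. At the bottom rung, we allow any edge within $50w$ of the rung in place of the spur, and we may prescribe on which endpoint to land. The other landing points are determined backwards: on each spur, we land on an endpoint closest to the next landing point.

**Lemma 4** *Consider a right-pointing ladder with base $q$ and height $r$, and a gate $g\ge q+2r$ of its corridor. Assume that the pebble is on the landing point of the top spur, and that $S\cap Z(q,g)$ consists of this spur and possibly spurs to its right. Then the descent is legal. The mirror image holds as well.*

**Proof:** The jump to rung $i+1$ has length at most $1.05t_i-t_{i+1}+100w\le0.6t_{i+1}$. By Lemma 2(c), its target has distance at least $t_{i+1}-52w$ from all vertices outside of $Z(q,g)$. The other endpoint of the current spur is no closer than the pebble, by the choice of landing points. The remaining spurs in $S\cap Z(q,g)$ are farther away, since their rungs lie at least $4000w$ farther to the right. ■

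Call a survivor *playable* if the following statement and its mirror image hold.

> Assume that the pebble is at $\alpha'+200w$, and that $S$ meets the core only in this vertex and possibly in spurs of the end ladders. Then some sequence of moves adds only vertices of the core to $S$ and ends at $\beta'-200w$. Its length is at least the total value of the survivor and its descendants.

The next lemma says that we can visit many corridors without giving up any of them, however they are connected.

**Lemma 5** *(a) Assume that the children in a room $Z(m+200w,m'-200w)$ are playable, that the pebble is at $m+200w$, and that $S$ contains no other vertex of the room. Then some sequence of moves adds only vertices of the room to $S$ and ends at $m'-200w$. Its length is at least the total value of these children and their descendants.*

*(b) If there are survivors and the maximal ones are playable, then some play ends at $s$ and has length at least the total value of all survivors.*

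The proof is a depth-first search whose stack is a path that the pebble has yet to walk along. Before the pebble steps on a vertex of this path, it jumps to every corridor for which that vertex is closest. The details are in the appendix.

**Lemma 6** *Every survivor is playable.*

**Proof:** By induction, the children are playable. We move from left to right, cross rooms with Lemma 5(a), and pass rungs by stepping along the lane. Whenever we enter or leave a room, the only vertices of $S$ ahead of us in the core are spurs, so these moves are available.

Now assume that we have reached $q-200w$ for a turning point $q$ of height $r$. Let $m$ be the first selected vertex to the right of the interval in which $q$ was selected, and let $g=m-200w\ge q+4r$. No spur in $S$ lies in $Z(q-150w,g)$, for two reasons. The end ladders and the other ladders of the same or earlier rounds avoid the interval of $q$. A ladder of a later round whose base we have passed lies in an interval without $q$, and hence at least $4000w$ to the left of $q$.

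We descend the right-pointing ladder of $q$. As the last landing point, we prescribe the start of a shortest path from the bottom spur to the lane. Let $q+t$ be the top rung and $x$ its landing point. We step to a vertex of $[q-200w,q-100w]$ that is closest to $x$, and jump to $x$. The length of this jump is between $r$ and $t+102w$. It is legal, since Lemma 2(c) shows that all vertices outside of $Z(q-150w,g)$ have distance at least $t+146w$ from $x$. The descent is then legal by Lemma 4.

From the bottom spur, we step along the chosen path to the lane, staying within $6w$ of the rung, and then along the lane to the next room. The one room that we have skipped contains no child. Thus, every turning point contributes its height, and every child contributes its value and that of its descendants. ■

Theorem 2 follows from Lemmas 3, 5(b), and 6.

## 5 The Complexity of OnNNA

We first treat arbitrary graphs and then the classes on which the additive term disappears.

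### 5.1 The General Case

The upper bound needs one more observation: away from the forks, OnNNA can only work inwards from two ends.

**Theorem 3** *Every graph $G$ and every vertex $s$ satisfy*
$$c\,\Phi-C\Lambda\;\le\;L(s,G)-|E|\;\le\;C\,(\Phi+n),$$
*where $\Lambda=O(n\log\log n)$.*

**Proof:** The lower bound follows from Theorems 1 and 2.

For the upper bound, call a vertex *finished* if its outgoing edges are explored. As in the proof of Theorem 1 of [7], a tour alternates between closed walks of unexplored edges, at distinct vertices $v_0=s,v_1,\dots,v_k$, and shortest paths from $v_j$ to a closest unfinished vertex $v_{j+1}$. Let $d_j=d(v_j,v_{j+1})$. The overhead is at most $n+\sum_{j<k}d_j$.

Let $e_i$ be the first edge of the closed walk at $v_i$. Consider the moment when the closed walk at $v_j$ ends. All vertices on the earlier shortest paths are finished, and so are all vertices closer to $v_j$ than $d_j$. For $i>j$, both endpoints of $e_i$ are unfinished, because every vertex has equally many unexplored incoming and outgoing edges.

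The terms with $d_j<16$ contribute $O(n)$. Let $F$ consist of $s$ and the forks, and consider next the other terms with $d(v_j,F)\le d_j/8$. For a power of two $r$, the vertices $v_j$ with $r\le d_j<2r$ have pairwise distances at least $r$ and are within $r/4$ of $F$. There are thus at most $N(r/2)+1$ of them, and these terms contribute $O(\Phi+n)$.

Each remaining $v_j$ lies in a component $X$ of the graph induced by the vertices with distance at least three from $F$. It suffices to show that the remaining terms in $X$ contribute $O(|X|)$, and we consider only their indices from now on. Let $\Pi$ be a longest path in a spanning tree of $X$. Since $X$ contains no fork, every $v_j$ is equal or adjacent to a vertex $z_j$ of $\Pi$. The $z_j$ have pairwise distances at least 14.

We claim that all $z_i$ with $i>j$ lie on the same side of $z_j$ on $\Pi$. Let $Y$ be a path from $s$ to $z_j$ whose vertices are finished when the closed walk at $v_j$ ends. For $i>j$, walk along $\Pi$ from $z_i$ towards $z_j$, and let $y$ be the first vertex on $Y$. The vertices passed before $y$ form, together with $e_i$, a connected set of at least two vertices that avoids $Y$ and is adjacent to $y$. Since $y$ is not a fork and $d(y,s)\ge3$, it must be $z_j$ or the predecessor of $z_j$ on $Y$. In particular, at least two vertices of $\Pi$ were passed before $y$.

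Suppose that this happens on both sides of $z_j$. If both walks stop at $z_j$, then $z_j$ is a fork, with two legs on $\Pi$ and one on $Y$. Otherwise, one walk stops at $z_j$ and the other one at its predecessor. The predecessor is then a fork, with one leg back along $Y$, one back along its own walk, and one through $z_j$ into the other walk. This contradiction proves the claim.

By the claim, the indices increase along $\Pi$ up to the largest one and then decrease. For every other index $j$, let $z_i$ be the next of these vertices in the direction of the largest index. Then $i>j$, so $d_j\le d(z_j,z_i)+2$. These terms add up to at most $3|X|$. The largest index contributes $d_j<8\,d(v_j,F)\le8(|X|+2)$. ■

**Corollary 1** *$L(s,G)$ can be approximated in polynomial time within a factor of $O(\log\log n)$, and within a constant factor whenever it is $\Omega(n\log\log n)$.*

**Proof:** A maximal set of forks with pairwise distances at least $r$ has between $N(2r)$ and $N(r)$ elements. Thus, $|E|+\Phi$ can be computed greedily up to a constant factor. ■

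### 5.2 Special Cases

Let $M(r)$ be the largest number of arbitrary vertices with pairwise distances at least $r$.

**Theorem 4** *If every vertex is within $D$ of a fork, then*
$$L(s,G)=\Theta(|E|+\Phi)=\Theta\Bigl(|E|+\sum_{r=1}^nM(r)\Bigr)=\Theta\Bigl(|E|+\sum_j\ell_j\log\ell_j\Bigr),$$
*with constants that depend only on $D$.*

**Proof:** Let $H=\sum_j\ell_j\log\ell_j$. Applying (B1) with $r/3$ gives $M(r)\le1+\sum_{\ell_j>r/3}6\ell_j/r$. Hence $\Phi\le\sum_rM(r)=O(H+n)$.

Conversely, mark the vertices of each branch whose distance from its root is a positive multiple of $r+2D$. By (B2), the marked vertices have pairwise distances at least $r+2D$. Hence $N(r)\ge\sum_j\lfloor\ell_j/(r+2D)\rfloor$ and $\Phi\ge cH-O_D(n)$. For every $\varepsilon>0$, we have $\Lambda\le\varepsilon H+O_\varepsilon(n)$. Theorem 3 therefore gives $L(s,G)\ge cH-O_D(n)$. Together with $L(s,G)\ge|E|\ge n$ and the upper bound of Theorem 3, this proves the theorem. ■

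**Corollary 2** *The formulas of Theorem 4 hold with absolute constants on all graphs of minimum degree at least four, and on all triangle-free graphs of minimum degree at least three.*

**Proof:** If the diameter is at most six, all four quantities are $\Theta(|E|)$ by Theorem 3. Otherwise, every vertex starts a shortest path of length four. Its middle vertex has a neighbor $x$ off the path. Since $x$ has at most three neighbors on the path (two in the triangle-free case), it has one off the path. The middle vertex is thus a fork. ■

Degree three alone is not enough. Take a long cycle of even length and give every second vertex an adjacent copy with the same two neighbors. This graph has minimum degree three and no forks. Thus, its complexity is $\Theta(n)$, although $\sum_rM(r)=\Theta(n\log n)$.

**Corollary 3** *The complexity of OnNNA on the $a\times b$ grid with $2\le a\le b$ is $\Theta(ab+b\log b)$. It is linear if and only if $a=\Omega(\log b)$.*

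**Proof:** We may assume that $b\ge5$. Every vertex is then within two of a fork, and $M(r)=\Theta((1+a/r)(1+b/r))$. ■

## 6 Conclusion

We have described the worst-case complexity of OnNNA graph by graph. Up to constant factors and an additive $O(n\log\log n)$, its overhead is the sum of the packing numbers of the forks over all radii. Stars are easy because they have at most one fork. Hard graphs need no careful design: a long grid of width two already loses a logarithmic factor.

It remains open whether $L(s,G)=\Theta(|E|+\Phi)$ holds on all graphs. The additive term arises because we give up small corridors near the selected vertices of larger ones, which forces us to keep the scales far apart. It also remains open what replaces $\Phi$ for arbitrary edge lengths.

## Appendix: Proof of Lemma 5

We consider the children in the room in part (a), and the maximal survivors in part (b). Their hulls are pairwise disjoint. Symbols such as $w$, $\alpha$, and $Z$ refer to the corridor under discussion.

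### A.1 Entering a Corridor

Every corridor has a *right hook*: an edge $\{u,x\}$ within $50w$ of $\beta'$, together with a path from $x$ that avoids $u$. The path stays in $Z(\beta'-60w,\beta'+60w)$ until it meets the lane, and then follows the lane to the left. It has the following property.

**(H)** Every vertex outside of the body is strictly closer to some vertex of the path in $Z(\beta'-60w,\beta'+60w)$ than to $\{u,x\}$.

To construct the hook, delete the lane from the graph induced by $Z(\beta'-40w,\beta'+40w)$, and let $X$ be the component of the spur of $\beta'$.

Assume first that no vertex of $X$ is within $w$ of $\beta'\pm40w$. By Lemma 2(b), all outside neighbors of $X$ are on the lane. Let $v$ be the last of them along the lane from left to right. Take the spur as $\{u,x\}$, and start with a shortest path in $X\cup\{v\}$ from the spur to $v$, whose first vertex we call $x$. The path of the hook then contains all outside neighbors of $X$, which gives (H).

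Otherwise, $X$ contains a path from within $2w$ of $g$ to within $2w$ of $g+40w$, for some $g\in\{\beta'-40w,\beta'\}$. Let $u$ and $x$ be its first and second vertex, and let $z$ be a lane vertex within $2w$ of $g+40w$. Follow the path from $x$ until it first comes within $4w$ of $z$, and then follow a shortest path towards $z$ until it meets the lane. The path of the hook contains $g+20w$ and $g-20w$, so Lemma 2(c) gives (H).

The *left entry* of the corridor is the following sequence of jumps. It starts on the top spur of the ladder of $\alpha$, jumps to the top spur of the ladder of $\beta$, and descends that ladder to the vertex $x$ of the right hook. Its starting point $y_\alpha$ is determined backwards, like the other landing points.

If $S$ meets the body only in the first spur, the entry is legal, whatever $S$ contains outside of the body. Its first jump has length at most $0.2\Delta+4w$, whereas all vertices outside of the body have distance at least $0.4\Delta-4w$ from the target. The remaining jumps are legal by Lemma 4. The left hook, the right entry, and its starting point $y_\beta$ are symmetric. We let $Y=\{y_\alpha,y_\beta\}$.

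### A.2 The State of the Search

We first construct a sequence of moves that crosses each core by stepping along its lane. We maintain a path $Q$, disjoint from $S$, whose first vertex is adjacent to the pebble once the pebble has been placed. Let $R=S\cup Q$. Corridors are *open* until their lanes are put on $Q$, and *closed* afterwards. A set *touches* a corridor if it has a vertex within $w$ of $\alpha$ or $\beta$. Every open corridor satisfies three invariants:

- **(I1)** $R$ neither touches it nor meets its body.
- **(I2)** $d(Y,Q)<d(Y,S)$.
- **(I3)** The set $T$ of vertices that have ever been on $Q$ is connected, has a vertex outside of the hull, and contains all vertices of $R$ in the hull.

We need to reroute paths through the corridors that they touch. Let $\gamma$ be a shortest path that starts outside of the hull of an open corridor and touches the corridor. Assume that $\gamma$ either ends outside of the hull or is a shortest path from its start to $R$. We show that it comes within $w$ of both $\alpha$ and $\beta$.

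Let $v_1$ be its first vertex within $w$ of one of them, say $\alpha$. By Lemma 2(b), $v_1$ lies in $Z(\alpha-100w,\alpha)$ and is preceded by a vertex $v_0$ within $w$ of $\alpha-100w$. The end of $\gamma$ lies outside of $Z(\alpha-100w,\beta)$. This is clear under the first assumption. Under the second one, $d(v_0,R)\ge98w$, so $R$ has no vertex within $w$ of $\alpha-100w$. Then (I1), (I3), and Lemma 2(b) show that $R$ avoids $Z(\alpha-100w,\beta)$. Thus, $\gamma$ leaves this set after $v_1$. Being a shortest path, it cannot return to within $w$ of $\alpha-100w$, so it leaves within $w$ of $\beta$.

Let $v_2$ be the last vertex of $\gamma$ within $w$ of $\beta$. The part from $v_1$ to $v_2$ has length at most $\Delta+2w$, so it stays in the hull by Lemma 2(b). The rest of $\gamma$ neither touches the corridor nor meets its body. To *reroute* $\gamma$, follow shortest paths from $v_1$ towards $\alpha$ and from $v_2$ towards $\beta$ until they meet the lane, and join them along the lane. The result is again a simple path. Since the hulls are disjoint, we can reroute through several corridors at once.

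In part (b), we start with $Q=(s)$ and $S=\emptyset$. The vertex $s$ lies in no hull, because it is an end of $P_1$ and hence farther than $202\rho$ from all gates.

In part (a), we start with the parent's branch from $m+200w+1$ to $m'-200w$, rerouted through all corridors that it touches, which become closed. In this paragraph, $w$ belongs to the parent. By Lemma 3, $Q$ contains $m+300w$ and $m'-300w$. By Lemma 2(c), every vertex in the hull of a child is strictly closer to one of these two vertices than to the pebble or to any vertex outside of the room. This gives (I2). It also shows that all later shortest paths from children to $R$ stay in the room. (I1) and (I3) hold in both parts.

### A.3 The Search

While $Q$ is not empty, let $q$ be its first vertex.

*Case 1: No open corridor has $d(Y,q)=d(Y,R)$.* Step to $q$ and remove it from $Q$. For each open corridor, some remaining vertex of $Q$ is strictly closer to $Y$ than both $q$ and $S$ are. The invariants are therefore preserved.

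*Case 2: Some open corridor has $d(Y,q)=d(Y,R)$.* By symmetry, assume that $y_\alpha$ attains this distance. By (I2), the pebble is within $d(Y,q)+1\le d(y_\alpha,S)$ of $y_\alpha$, unless it has not been placed yet. By (I1), we may thus jump to $y_\alpha$ and perform the left entry, which ends at the vertex $x$ of the right hook.

Let $\gamma$ be a shortest path from $y_\alpha$ to $q$. It does not come within $w$ of $\beta$, since otherwise
$$d(y_\alpha,q)\ge0.58\Delta-4w+d(\beta,q)>d(y_\beta,q).$$
It therefore leaves the body near $\alpha$. Let $v$ be its last vertex within $w$ of $\alpha$. After $v$, it avoids the body. The part from $v$ to $q$ is a shortest path from $v$ to the set $R$ as it was before the jumps, and it starts outside of all other hulls. Reroute it through all other open corridors that it touches.

Follow a shortest path from $v$ towards $\alpha$ until it meets the lane, and join it there to the path of the right hook. This yields a simple path from $x$ to $q$. It meets the old $R$ only in $q$, by (I1), and it meets the edges just jumped to only in $x$. Put its interior at the front of $Q$. The corridor that we entered and those through which we rerouted become closed.

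The remaining open corridors still satisfy (I1) and (I3). For (I2), only the new vertices of $S$ matter. The edge of the hook is covered by (H). For a new spur at a rung $m$, the vertices $m\pm100w$ are now on $Q$, and Lemma 2(c) shows that one of them is strictly closer than the spur.

Each iteration closes a corridor or shortens $Q$, so the search terminates. By (I2), no corridor is open when $Q$ is empty. The pebble is then at $m'-200w$ in part (a) and at $s$ in part (b).

### A.4 Inserting the Plays of the Corridors

Once a corridor is closed, $R$ contains $\alpha'+100w$ and $\beta'-100w$. These vertices have distance at least $50w$ from the core. By Lemma 2(c), every vertex $y$ outside of the hull and every vertex $z$ of the core satisfy
$$d(y,z)\ge d(y,R)+48w .$$
This has three consequences.

1. No vertex of the core triggers Case 2. The pebble thus crosses the core by consecutive steps along the lane.
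2. Paths added to $Q$ later avoid the core. When the crossing begins, $S$ therefore meets the core only in the position of the pebble and possibly in spurs of the end ladders.
3. A later jump to the starting point $y$ of an entry has length at most $d(y,R)+1$. It remains legal whichever vertices of the core belong to $S$.

The entries of the other corridors remain legal as well, because their legality was established for arbitrary $S$ outside of their own bodies. We may thus replace each crossing of a core by the sequence of moves that exists because the corridor is playable. The resulting sequence has the required length and, in part (a), adds only vertices of the room to $S$. ■
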